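# A Logarithmic Synchronization Threshold for Kuramoto Oscillators With One-Way Coupling and Lorentzian Frequency Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Sakaguchi-Kuramoto oscillators with phase delay $\alpha$, each of which drives all later ones with strength $K/N$. The natural frequencies decrease linearly along the hierarchy, as in Sander's model, but carry independent errors with a fixed distribution. For Lorentzian errors and $0\le\alpha<\pi/2$, we prove that a coupling of order $\ln N$ is necessary and sufficient for macroscopic synchrony. If the frequency ramp is not too steep, we find the sharp threshold and the order parameter on both sides of it. With no ramp and half-width $\sigma$, they are $K_c=\sigma\ln N/\cos^2(\alpha/2)$ and $(1-K_c/K)_+\cos\alpha$. The same threshold governs $\alpha=\pi/2$: above it, a partial sum of the phasors exceeds any multiple of $N/\ln N$. The results hold in probability as $N\to\infty$, uniformly over times after $(\ln N)^3$, for any initial phases chosen independently of the errors. Gaussian errors are covered when the ramp or the delay vanishes.

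## I. Introduction

In this paper we find the synchronization transition of a large population of oscillators whose coupling runs in one direction only. Spike-timing-dependent plasticity tends to build such networks, since it strengthens connections from fast neurons to slow ones and weakens the reverse [1–3].

Sander [4] isolated the extreme case, in which the frequencies are equally spaced and each oscillator drives all slower ones. For phase delay $\alpha=\pi/2$ (Type 1) he showed that the leader entrains $\mathrm{int}(k)$ followers, where $k$ is the ratio of coupling to spacing. He treated $\alpha=0$ (Type 2) numerically. Intermediate delays, and the oscillators that are not entrained, were left open.

A learned ordering will not be perfect, so we add an independent error to each frequency. The unentrained oscillators then determine the outcome, and the natural question is Kuramoto's [5,6]: when does a finite fraction of the population synchronize, and with what order parameter?

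The usual method does not answer this. Mean-field theory on a network locates the onset from the eigenvalues of the coupling operator [7]. Here that operator is of Volterra type and has no nonzero eigenvalue.

We show that synchrony grows instead out of finite-size fluctuations. The first oscillators emit a field of size $N^{-1/2}$, and the later ones amplify it exponentially in $K$. If $K/\ln N$ is large enough, the field becomes nonlinear at a definite place in the hierarchy, which we call the *front*. For $\alpha<\pi/2$ the population beyond the front locks. The front, and hence the order parameter, can be computed exactly under a condition on the ramp stated below.

Sufficient conditions for complete synchronization under hierarchical leadership were given in [8]. Determining a transition directly from the finite system, at arbitrarily long times and with drifting oscillators present, is a well-known difficulty [9]. A recent uniform-in-time result for a symmetric model is [10]. We know of no earlier determination of the threshold or order parameter for the present model.

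Several ideas we use are not new. Amplified noise is known to sustain patterns in convectively unstable media [11] and to build up correlations in layered neural networks [12]. Continuation to complex frequency is the device of Ott and Antonsen [13]; we apply it to one oscillator at a time, where it is exact at finite $N$. The linear response function is that of [14], and our passage from linear to nonlinear growth is in the spirit of [15].

## II. Model Definition

For $l=0,\dots,N-1$ we take

$$\dot\theta_l=\omega_l-\frac KN\sum_{j<l}\sin(\theta_l-\theta_j+\alpha),\qquad \omega_l=-\frac{\beta l}{N}+\xi_l. \tag{1}$$

Here $0\le\alpha\le\pi/2$ and $\beta\ge0$, and the $\xi_l$ are independent with a fixed density $g$. The initial phases are arbitrary but do not depend on the $\xi_l$. Setting $\beta=1$ and $\xi_l\equiv0$ gives the model of [4] with $k=K$. For $\beta=0$, rank is unrelated to frequency.

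We measure coherence by

$$r_l(t)=\Big|\sum_{j<l}e^{i\theta_j(t)}\Big|,$$

so that $r_N/N$ is the usual order parameter. Define

$$\hat g(\tau)=\mathbb E e^{i\xi\tau},\qquad G(u)=\int_0^\infty \hat g(\tau)e^{-iu\tau}d\tau,\qquad p(u)=\mathrm{Re}\,[e^{-i\alpha}G(u)].$$

We will see that $p(u)$ is the growth rate of the power in a weak signal detuned by $u$. We make three assumptions. The first two are:

**(A)** For some $\eta\in(0,1]$, $g$ is holomorphic near the strip $|\mathrm{Im}\,\xi|\le\eta$, and $|g(\xi)|\le C/(1+|\xi|^2)$ on it.

**(B)** The set $\{p>0\}$ is an unbounded interval, on which $p$ increases strictly to a maximum $p_0$ and then decreases strictly.

The largest gain over a fraction $x$ of the hierarchy is

$$\Gamma(x)=\max_\nu\int_0^x p(\nu+\beta y)\,dy. \tag{2}$$

By (B), the maximizer $\nu(x)$ is unique for $x>0$. Indeed, for $\beta>0$ the best interval $[\nu,\nu+\beta x]$ is the superlevel set of $p$ of that length. Put $u(x)=\nu(x)+\beta x$ and $q(x)=p(u(x))$. Then $\Gamma'=q$, and $q$ is positive, continuous and nonincreasing, with $q(0^+)=p_0$. For $\beta=0$ we have $q\equiv p_0$.

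The third assumption concerns signals of finite amplitude $h>0$. For $\mathrm{Im}\,\omega>0$, let $m(h,\omega)$ be the root in the unit disk of

$$i\omega m+\tfrac h2(1-m^2)=0.$$

It extends continuously to real $\omega$. There $\mathrm{Re}\,m=\sqrt{(1-\omega^2/h^2)_+}$, while $\mathrm{Im}\,m$ is odd and has the sign of $\omega$. Put $P(h,u)=\mathrm{Re}\,[e^{-i\alpha}\,\mathbb E\,m(h,\xi-u)]$.

**(C)** $P(h,u(x))>0$ for all $h>0$ and $0<x\le1$.

**Lemma 1.** *Assumptions (A)–(C) hold in each of these cases:*

1. *$g$ is Lorentzian, with any $\alpha$ and $\beta$;*
2. *$\alpha=0$, $\beta$ is arbitrary, and $g$ is positive, strictly unimodal and satisfies (A);*
3. *$g$ is Gaussian, $\beta=0$, and $\alpha$ is arbitrary.*

*Proof.* We center the Lorentzian and the Gaussian at zero. Both satisfy (A).

For a Lorentzian of half-width $\sigma$, $G=1/(\sigma+iu)$. Hence

$$p(u)=\frac{\sigma\cos\alpha-u\sin\alpha}{\sigma^2+u^2}=\frac{\cos\alpha+\cos(\alpha+2\arctan(u/\sigma))}{2\sigma}.$$

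This gives (B), with $p_0=\cos^2(\alpha/2)/\sigma$. Write $\mathbb E\,m=m(h,-u+i\sigma)=\rho e^{-i\psi}$. The quadratic equation gives $\cos\psi>0$ and $\tan\psi=cu/\sigma$, where $c=(1-\rho^2)/(1+\rho^2)\in(0,1)$. Thus $P=\rho\cos\psi\,(\cos\alpha-cu\sin\alpha/\sigma)$, which is positive whenever $p(u)>0$.

In case 2, $p=\pi g$ and $P=\mathbb E\,\mathrm{Re}\,m>0$.

In case 3, scale the variance to one. Integration by parts gives $p'=-up-\sin\alpha$. So $e^{u^2/2}p$ is nonincreasing, and $p''=-p$ at critical points. This proves (B). Since $g$ is even and unimodal, both $\mathrm{Im}\,G(u)$ and $\mathbb E\,\mathrm{Im}\,m(h,\xi-u)$ have the sign of $-u$. The maximizer of $p$ therefore has $u\le0$, with $u<0$ if $\alpha=\pi/2$, and (C) follows. ∎

## III. Results

**Theorem.** *Assume (A)–(C). Let $K$ be bounded away from zero, with $K/\ln N\to\kappa\in[0,\infty)$. Evaluate $r_l$ at any deterministic times $t_N\ge(\ln N)^3$. The following hold in probability as $N\to\infty$.*

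*(a) Let $0<x\le1$. Suppose either that $\kappa\Gamma(x)<2/3$, or that $\kappa\Gamma(x)<1$ and $q(x)\ge p_0/3$. If $\kappa>0$, then*

$$r_{\lfloor xN\rfloor}=N^{(1+\kappa\Gamma(x))/2+o(1)}.$$

*If $\kappa=0$, then $r_{\lfloor xN\rfloor}\le N^{1/2+o(1)}$.*

*(b) Suppose that $\kappa\Gamma(x_c)=1$ for some $x_c<1$, and that $q(x_c)>p_0/3$. Then there are deterministic indices $l_N=(x_c+o(1))N$ with $r_{l_N}\ln N/N\to\infty$.*

*(c) If the hypotheses of (b) hold and $\alpha<\pi/2$, then*

$$\max_{l\le N}\left|\frac{r_l}{N}-\Big(\frac lN-x_c\Big)_+\cos\alpha\right|\to0. \tag{3}$$

Since the times and initial phases are arbitrary, the probability estimates are uniform in both.

For every $\beta$, part (a) applies to the whole population when $\kappa$ is small, and the hypotheses of (b) hold when $\kappa$ is large. If $q(1)>p_0/3$, and in particular if $\beta=0$, the two ranges meet at the sharp threshold

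$$K_c=\frac{\ln N}{\Gamma(1)}.$$

### A. Type 1: $\alpha=\pi/2$

For Lorentzian errors and $\beta=0$, the threshold is $K_c=2\sigma\ln N$, only twice the Type 2 value. Below it, $r_N$ is smaller than $N$ by a power of $N$. Above it, $r_l\gg N/\ln N$ just beyond the front. By comparison, the entrained group of [4] has $r_l^2=l(k+1-l)/k$, which is $O(\ln N)$ for couplings of this order.

### B. Type 2 and intermediate delays

For $\beta=0$ and $\alpha<\pi/2$, the theorem gives

$$K_c=\frac{\ln N}{p_0},\qquad \frac{r_N}{N}\to\Big(1-\frac1{\kappa p_0}\Big)_+\cos\alpha .$$

For Type 2, $p_0=\pi\max g$. The threshold is therefore Kuramoto's value $2/(\pi\max g)$ multiplied by $\frac12\ln N$. In this case Eq. (3) says that all but $o(N)$ of the oscillators beyond the front share one phase, up to $o(1)$.

Now take the ramp of [4], $\beta=1$, with $\alpha=0$ and Lorentzian errors. Then $\Gamma(x)=2\arctan(x/2\sigma)$, and $q(x)>p_0/3$ means $x<2\sqrt2\,\sigma$. Where (c) applies,

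$$\frac{r_N}{N}\to1-2\sigma\tan\frac1{2\kappa}. \tag{4}$$

For $\sigma>1/(2\sqrt2)$ the threshold is sharp. For every smaller $\sigma>0$, the order parameter vanishes if $\kappa<2/(3\pi)\approx0.21$, and Eq. (4) holds if $\kappa>1/(2\arctan\sqrt2)\approx0.52$. Thus errors of any fixed size prevent macroscopic synchrony at every fixed $k$.

## IV. Analytical Treatment

Put

$$\varepsilon=K/N,\qquad s_l=\varepsilon l,\qquad \ell=\ln N,\qquad \mu=\eta/2.$$

We write $t_0$ for the observation time, and $J=[t_0-\ell^2,t_0]$. Constants $c,C$ may depend on $g,\alpha,\beta,\kappa$ and $x$, but not on $N$, $t_0$ or the initial phases. Functions of time are set to zero for $t<0$.

### A. Averaging over one frequency

With $z_l=e^{i\theta_l}$ and the field $F_l=\varepsilon e^{-i\alpha}\sum_{j<l}z_j$, we have $|F_l|=Kr_l/N$. Equation (1) says that $w=z_l$ solves

$$\dot w=i\omega w+\tfrac12(F_l-\bar F_lw^2) \tag{5}$$

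with $\omega=\omega_l$. The field $F_l$ is determined by $\mathcal F_l=\sigma(\xi_0,\dots,\xi_{l-1})$, and so is independent of $\xi_l$. This is where one-way coupling is essential.

For complex $\omega$, Eq. (5) gives

$$\frac d{dt}(1-|w|^2)=2\,\mathrm{Im}\,\omega\,|w|^2-(1-|w|^2)\,\mathrm{Re}(\bar F_lw). \tag{6}$$

So for $\mathrm{Im}\,\omega\ge0$ the solution stays in the closed unit disk, and it depends holomorphically on $\omega$.

Let $w_l$ be the solution with initial value $z_l(0)$ and $\omega=-\beta l/N+\lambda+i\eta$, where $\lambda$ is real. By (A) we can shift the contour in the average over $\xi_l$:

$$\zeta_l(t):=\mathbb E[z_l(t)\,|\,\mathcal F_l]=\langle w_l(t)\rangle,\qquad \langle\,\cdot\,\rangle=\int(\cdot)\,g(\lambda+i\eta)\,d\lambda. \tag{7}$$

The same shift applies to products $z_l(t)z_l(t')$, and it shows that $|\hat g(\tau)|\le Ce^{-\eta\tau}$. From Eq. (5),

$$|w_l(t)|\le e^{-\eta t}+\int_0^te^{-\eta(t-\tau)}|F_l(\tau)|\,d\tau. \tag{8}$$

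The quantities $d_l=z_l-\zeta_l$ are martingale differences in $l$, bounded by 2. We have exactly

$$F_l=\varepsilon e^{-i\alpha}\sum_{j<l}\zeta_j+M_l,\qquad M_l=\varepsilon e^{-i\alpha}\sum_{j<l}d_j. \tag{9}$$

With probability tending to one,

$$|M_l(t)|\le2\ell KN^{-1/2}\quad\text{for all }l\le N,\ t\in J. \tag{10}$$

To see this, apply Azuma's inequality on a time grid of spacing $N^{-4}$. Each failure probability is $O(e^{-c\ell^2})$. Between grid points, $d_j$ changes by at most $\chi_j+\mathbb E\chi_j$, where $\chi_j=\min(2,(|\omega_j|+K)N^{-4})$ has mean $O(N^{-3})$. Our pathwise estimates are made on the event (10).

### B. Linear amplification

The linear part of Eq. (7) is the convolution

$$\mathcal G_lF(t)=\tfrac12\int_0^\infty\hat g(\tau)e^{-i\beta l\tau/N}F(t-\tau)\,d\tau.$$

Define the remainder $Q_l=\zeta_l-\mathcal G_lF_l$ and the propagator $U_{l,j}=\prod_{j<i<l}(1+\varepsilon e^{-i\alpha}\mathcal G_i)$. Then

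$$F_l=L_l+\varepsilon e^{-i\alpha}\sum_{j<l}U_{l,j}Q_j,\qquad L_l=\varepsilon e^{-i\alpha}\sum_{j<l}U_{l,j}d_j. \tag{11}$$

The operator $U_{l,j}$ multiplies $e^{i\nu t}$ by a factor $\hat U_{l,j}(\nu)$. Uniformly in $l,j,\nu$,

$$|\hat U_{l,j}(\nu)|^2=\exp\Big(K\int_{j/N}^{l/N}p(\nu+\beta y)\,dy+o(1)\Big). \tag{12}$$

Regard its kernel as a measure, with total variation $\|U_{l,j}\|$, and put $s=s_l-s_j$. Then

$$\int e^{\mu\tau}|U_{l,j}|(d\tau)\le e^{Cs},\qquad \|U_{l,j}\|\le C(1+s)^{3/2}e^{K\Gamma(s/K)/2}. \tag{13}$$

The first bound follows by multiplying the bounds for the factors. For the second, telescoping the product gives $\|\hat U_{l,j}-1\|_{L^2}\le Cse^{K\Gamma(s/K)/2}$, since $G\in L^2$. Use Plancherel and Cauchy-Schwarz for $\tau\le Cs/\mu$, and the first bound for larger $\tau$.

Orthogonality of martingale differences now gives, uniformly in $l$ and $t$,

$$\mathbb E|L_l(t)|^2\le4\varepsilon^2\sum_{j<l}\|U_{l,j}\|^2\le N^{\kappa\Gamma(l/N)-1+o(1)}. \tag{14}$$

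For finer information, define the power spectrum

$$\Sigma_l(d\nu)=\varepsilon^2\sum_{j<l}|\hat U_{l,j}(\nu)|^2g(\nu+\beta j/N)\,d\nu,$$

and let $V_l$ be its total mass. Suppose $\kappa>0$ and $l/N\to x>0$. The limiting integral in Eq. (12) has its unique maximum at $j/N=0$, $\nu=\nu(x)$, and it vanishes as $|\nu|\to\infty$. Since $g>0$ almost everywhere, Laplace's method gives

$$V_l=N^{\kappa\Gamma(x)-1+o(1)},\qquad \Sigma_l/V_l\to\delta_{\nu(x)},\qquad V_{l+1}\ge\big(1+\varepsilon(q(x)-o(1))\big)V_l. \tag{15}$$

The last statement follows from the second on adding one factor to the propagator.

**Lemma 2.** *Let $\kappa>0$, $l/N\to x>0$ and $t\in J$. Then $\mathbb E|L_l(t)|^2\sim V_l$, and $L_l(t)/\sqrt{V_l}$ converges in law to a standard complex Gaussian. For fixed $\tau\ge0$,*

$$\mathbb E\,|L_l(t)-e^{i\nu(x)\tau}L_l(t-\tau)|^2=o(V_l). \tag{16}$$

*Proof.* Write $\|\cdot\|_2$ for the root mean square over the errors. Equations (8) and (9), with Gronwall's inequality in $l$, give

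$$\|F_j(t)\|_2+\|w_j(t)\|_2\le CKe^{Cs_j}(N^{-1/2}+e^{-\mu t}).$$

Hence there is $x_0>0$ such that both norms are at most $N^{-1/4}$ for $j\le x_0N$ and $t\ge\ell^2$.

For these $j$, the mean $\zeta_j$ is small and the oscillator rotates almost freely:

$$|z_j(t-\tau)-e^{-i\omega_j\tau}z_j(t)|\le\int_{t-\tau}^t|F_j|.$$

By Eq. (13), delays $\tau>\ell^2$ are negligible. Therefore

$$\big\|U_{l,j}d_j(t)-\hat U_{l,j}(\omega_j)z_j(t)\big\|_2\le N^{-1/5}\|U_{l,j}\|. \tag{17}$$

Also,

$$\mathbb E[(U_{l,j}d_j)^2|\mathcal F_j]=\langle(U_{l,j}w_j)^2\rangle-\langle U_{l,j}w_j\rangle^2,$$

and this has mean modulus at most $N^{-1/5}\|U_{l,j}\|^2$.

By Eqs. (14) and (15), these errors contribute $o(V_l)$ to the summed conditional second moments. The terms with $j>x_0N$ also contribute $o(V_l)$, by Eq. (13), because $\Gamma$ is strictly increasing. Thus the summands $Y_j$ of $L_l(t)/\sqrt{V_l}$ satisfy, in $L^1$,

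$$\sum_j\mathbb E[|Y_j|^2|\mathcal F_j]\to1,\qquad \sum_j\mathbb E[Y_j^2|\mathcal F_j]\to0.$$

Moreover $|Y_j|\le N^{-1/2+o(1)}$.

A real martingale array with uniformly vanishing increments, whose summed conditional variances tend to a constant, is asymptotically normal with that variance [16, Corollary 3.1]. Applying this to real projections gives the Gaussian limit.

Finally, apply Eq. (17) to the difference of $U_{l,j}$ and its shift. The left side of Eq. (16) becomes $\int|1-e^{i(\nu(x)-\nu)\tau}|^2\Sigma_l(d\nu)+o(V_l)$, which is $o(V_l)$ by Eq. (15). ∎

### C. Thresholds

#### 1. Comparison with the linear field

We cannot assume that the field was small throughout the distant past. We allow for this by adding to each bound a term that grows exponentially backward in time.

**Lemma 3.** *Consider two fields $F,F'$ at the same index, with solutions $w,w'$ as in Eq. (7) and remainders $Q,Q'$. Let $b(t)=Be^{-\mu t}$ be at least 1 at the times when these solutions start. Let $a\le\eta/8$ and $0<y\le1$. If*

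$$|F|,|F'|\le a+b,\qquad |F-F'|\le ya+b\qquad(t\le t_0),$$

*then $|Q-Q'|\le C(ya^3+b)$ for $t\le t_0$.*

*Proof.* By Duhamel's formula, $Q$ is the $\lambda$-average of two terms. One is an initial transient, bounded by $b$. The other is a convolution of $\bar Fw^2$ with a kernel bounded by $e^{-\eta\tau}$. It therefore suffices to bound $\bar Fw^2-\bar F'w'^2$.

Where $b\ge\eta/8$, this difference is at most $4b$. Afterward $|F|\le\eta/4$, and

$$\frac d{dt}|w-w'|\le-(\eta-|F|)|w-w'|+|F-F'|.$$

So $|w-w'|\le C(ya+b)$ there. Equation (8) gives $|w|,|w'|\le C(a+b)$. The difference is thus at most $C(a+b)^2(ya+b)\le C(ya^3+b)$. ∎

Fix a last index $n$ and a length $1\le D\le\ell^{3/2}$. For $l\le n$, put

$$b_l(t)=\exp[-\Lambda(s_n-s_l)-\mu(t-t_0+D)],$$

where $\Lambda$ is a large constant. Suppose we have numbers $a_0\le\dots\le a_n\le\eta/8$, with $a_0\ge N^{-1/2+\rho}$ for some fixed $\rho>0$, such that

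$$\varepsilon\sum_{j<l}\|U_{l,j}\|a_j^3\le\vartheta a_l\qquad(l\le n). \tag{18}$$

We claim that if $\vartheta$ is small and $|L_l|\le\frac12(a_l+b_l)$ for all $l\le n$, $t\le t_0$, then

$$|F_l-L_l|\le C\vartheta a_l+\tfrac12b_l,\qquad |F_l|\le a_l+b_l. \tag{19}$$

This follows by induction on $l$ in Eq. (11). Lemma 3, with $F'=w'=0$ and $y=1$, gives $|Q_j|\le C(a_j^3+b_j)$. The first part is controlled by Eq. (18). By Eq. (13), the second contributes at most $Cb_l/(\Lambda-C)\le b_l/2$.

To check the hypothesis on $L_l$, use the identity $L_l=M_l+\varepsilon e^{-i\alpha}\sum_{j<l}\mathcal G_jL_j$. It gives

$$|L_l|\le|M_l|+CX(a_l+b_l),\qquad X=\varepsilon\sum_{j<n}\int_0^{t_0}\frac{|L_j|}{a_j+b_j}\,dt. \tag{20}$$

For $t\le t_0-\ell^2/2$ we have $b_j\ge e^{c\ell^2}$, whereas $|L_j|,|M_j|\le N^C$ always. These times are negligible. At later times $M_l=o(a_l)$, by Eq. (10). So it suffices that $X$ be small, and

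$$\mathbb EX\le o(1)+C\varepsilon\sum_{j<n}\frac{D+s_n-s_j}{a_j}\,\sup_{t\in J}\|L_j(t)\|_2. \tag{21}$$

#### 2. Proof of part (a)

Take $n=\lfloor xN\rfloor$, $D=\ell^{3/2}$ and

$$a_l=N^{(\kappa\Gamma(l/N)-1)/2+\rho},$$

with $\rho>0$ small. Equations (14) and (21) give $\mathbb EX\to0$.

By Eq. (13), condition (18) holds with $\vartheta=N^{-c+2\rho+o(1)}$, provided that

$$\kappa\,[\Gamma(x'-y)+3\Gamma(y)-\Gamma(x')]\le2-2c\qquad(0\le y\le x'\le x).$$

The bracket is always at most $3\Gamma(x)$. If $q(x)\ge p_0/3$, then $\Gamma(x'-y)\le p_0(x'-y)\le3(\Gamma(x')-\Gamma(y))$, and the bracket is at most $2\Gamma(x)$. Either hypothesis of (a) therefore supplies $c>0$.

Since $\rho$ is arbitrary, Eq. (19) gives the upper bound in (a). If $\kappa>0$ and $3\rho<c$, it also gives $F_n(t_0)-L_n(t_0)=o(\sqrt{V_n})$. Lemma 2 then gives the lower bound. ∎

#### 3. The field at the front

Assume the hypotheses of (b), and write $\nu,u,q$ for their values at $x_c$. Choose $p_0/3<q_1<q_2<q$.

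Fix a small $\delta>0$, and let $n$ be the first index with $V_n\ge\delta^2$. Then $n/N\to x_c$ and $V_n\to\delta^2$. For large $N$,

$$\sup_{t\in J}\|L_l(t)\|_2\le C\delta e^{-q_2(s_n-s_l)/2}\qquad(l\le n). \tag{22}$$

For $l/N$ bounded away from zero, this follows from Lemma 2 and the last part of Eq. (15). For small $l/N$ it follows from Eq. (14), because $\kappa q_2x_c<\kappa\Gamma(x_c)=1$.

Now take

$$a_l=\delta^{1/2}e^{-q_1(s_n-s_l)/2},\qquad D=\delta^{-1/4}.$$

The required lower bound on $a_0$ holds because $\kappa q_1x_c<1$. Since $3q_1>p_0$, Eq. (18) holds with $\vartheta=C\delta$. Equations (21) and (22) give $\mathbb EX\le C\delta^{1/4}+o(1)$.

Thus Eq. (19) holds outside an event of probability $C\delta^{1/4}+o(1)$. Together with Lemma 2, it shows that, with the same order of failure probability,

$$|F_n(t_0)|\ge\delta^{5/4},\qquad |F_l(t_0)|\le1\quad(l\le n). \tag{23}$$

We next show that $F_n$ is almost a pure tone. Fix $\tau\in[0,D/2]$, and let a prime denote the shift $F'(t)=e^{i\nu\tau}F(t-\tau)$. This shift preserves Eq. (5). Put $y=e^{-\mu D/2}$ and $\tilde b_l=b_l/y$. Both $F_l$ and $F_l'$ are bounded by $a_l+\tilde b_l$.

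Apply Eqs. (20) and (21) to $L_l-L_l'$, with weight $ya_l+\tilde b_l$. The corresponding $\mathbb EX$ tends to zero, by Eq. (16) and the domination provided by Eq. (22). Repeat the induction leading to Eq. (19), now using Lemma 3 for the pair $F_l,F_l'$. The result is $|F_l-F_l'|\le ya_l+\tilde b_l$.

We may do this for finitely many $\tau$ at once. On $[t_0-D,t_0]$ we have

$$|w_j|\le C(a_j+b_j),\qquad |\dot w_j|\le C(1+|\lambda|)(a_j+b_j),\qquad \varepsilon\sum_{j<n}(a_j+b_j)\le C.$$

By Eqs. (7) and (9), $F_n-M_n$ therefore has a modulus of continuity independent of $N$. A sufficiently fine set of shifts gives

$$|F_n(t)-F_n(t_0)e^{i\nu(t-t_0)}|\le3e^{-\mu D/2}\qquad(t_0-D/2\le t\le t_0). \tag{24}$$

The additional failure probability is $o(1)$.

#### 4. Proof of part (b)

Pass to the frame rotating at frequency $\nu$, and let $s=s_l-s_n$. We compare the field with the time-independent field $\Psi(s)$ defined by

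$$\frac{d\Psi}{ds}=e^{-i\alpha}\frac{\Psi}{|\Psi|}\,\mathbb E\,m(|\Psi|,\xi-u),\qquad \Psi(0)=F_n(t_0).$$

Its modulus obeys $h'=P(h,u)$. This is positive by (C), and $P(h,u)\sim qh/2$ as $h\to0$. So, given $H$, Eq. (23) provides a deterministic $S=C\ln(1/\delta)+C_H$ with

$$H\le|\Psi(S)|\le1+S.$$

Let $\varphi_t$ be the flow of Eq. (5) for a constant field of modulus $h$, with $\mathrm{Im}\,\omega=\eta$. On the closed disk,

$$|\varphi_t'|\le C(1+h)e^{-\eta t}. \tag{25}$$

Indeed, at time $1/(2\eta+h)$ we have $|\varphi_t'|\le C$, and Eq. (6) gives $1-|\varphi_t|^2\ge c/(1+h)$. After that, Eqs. (5) and (6) show that $|\varphi_t'|/(1-|\varphi_t|^2)$ decays at rate at least $\eta$.

Put $t_1=t_0-D/2$. The rest point for the field $\Psi$ is $(\Psi/|\Psi|)\,m(|\Psi|,\lambda-u+i\eta)$. By variation of constants and Eq. (25), the distance of $w_l(t)$ from it is at most

$$C(1+S)\Big[e^{-\eta(t-t_1)}+\int_{t_1}^te^{-\eta(t-\tau)}\big(|F_l-\Psi|+o(1)\big)d\tau\Big].$$

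The $o(1)$ accounts for $\beta(l/N-x_c)$. Insert this into Eq. (9), and apply Gronwall's inequality to

$$E(s)=\sup_{t_1\le t\le t_0}e^{\mu(t-t_0)}|F_l(t)-\Psi(s)|.$$

Using Eq. (24), we obtain $E(S)\le e^{C(1+S)^2}(e^{-\mu D/2}+o(1))$.

Since $D=\delta^{-1/4}$ and $S$ is logarithmic in $\delta$, this is small if we choose $\delta$ small and then $N$ large. At $n'=n+\lfloor S/\varepsilon\rfloor$, in the original frame,

$$|F_{n'}(t)-\Psi(S)e^{i\nu(t-t_0)}|\le1\qquad(t_0-1\le t\le t_0). \tag{26}$$

This holds with probability at least $1-C\delta^{1/4}-o(1)$. Letting $H\to\infty$ and $\delta\to0$ slowly with $N$ proves (b). ∎

### D. Stability of the locked group

Now let $\alpha<\pi/2$. We must show that small modulations of the field do not destroy the locking farther down the hierarchy. Call an index $l$ *flat, with amplitude $h=|F_l(t_0)|$,* if

$$|F_l(t)-F_l(t_0)|\le h^{3/4}\qquad\text{for } t_0-(\ln h)^3/h\le t\le t_0.$$

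**Lemma 4.** *There are $\gamma>0$ and $H_0$ such that the following holds on the event (10), for large $N$. If $l$ is flat with amplitude $h\ge H_0$, then*

$$|F_{l'}(t_0)|=h+(s_{l'}-s_l)\cos\alpha+O(h^{7/8}) \tag{27}$$

*whenever $l\le l'\le N$ and $s_{l'}-s_l\le h^{1+\gamma}$. The last such $l'$ is either $N$ or flat.*

*Proof.* We rescale as follows. Use $h(t-t_0)$ as time and $s=(s_{l'}-s_l)/h$ as position. Divide fields by $F_l(t_0)$, and rotate the oscillators correspondingly. Within this proof put

$$\delta=h^{-1/4},\qquad W=(\ln h)^3,\qquad S=h^\gamma.$$

Treat $F$ and $\zeta$ as step functions of $s$. For $-W\le t\le0$, Eq. (9) becomes

$$F(s,t)=F(0,t)+e^{-i\alpha}\int_0^s\zeta\,ds'+O(N^{-1/3}),\qquad |F(0,t)-1|\le\delta. \tag{28}$$

Since $h\le K$, the error is much less than $\delta^2$. In Eq. (7), the range $|\lambda|>h^{1/2}$ has weight $O(\delta^2)$. For the remaining $\lambda$, the rescaled frequency has $|\omega|\le C\delta^2$ and $\mathrm{Im}\,\omega=\eta/h$.

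Identical oscillators locked to a constant field would give the spiral $\Psi=Re^{i\phi}$, where

$$R=1+s\cos\alpha,\qquad \frac{d\phi}{ds}=-\frac{\sin\alpha}{R},\qquad \phi(0)=0.$$

Write $F=e^{i\phi}(R+f)$, and measure $w$ relative to $e^{i\phi}$.

*Step 1: a rough bound.* Let $b(t)=\exp[-(t+W)/\ln h]$, and fix a small constant $c_0$. Suppose that, at a given $s$,

$$|f|\le RB(\delta+b),\qquad 1\le B\le c_0/\delta.$$

We claim that $|w-1|\le CB(\delta+b)$.

Define $t_1$ by $Bb(t_1)=c_0$. Up to time $t_1+C\ln h$ the claim is trivial, since $Bb$ is bounded below. After $t_1$ we have $|f|\le2c_0R$. While $|w+1|\le1/4$, Eq. (6) then gives

$$\frac d{dt}(1-|w|^2)\ge\frac\eta h+\frac12(1-|w|^2).$$

So $|w+1|\ge1/4$ at some time before $t_1+C\ln h$. At that time $\chi=(1-w)/(1+w)$ has $|\chi|\le8$. It obeys

$$\dot\chi=-R\chi+O\big((|f|+|\omega|)\,|1+\chi|^2\big).$$

For small $c_0$ the disk $|\chi|\le8$ is forward invariant, and Duhamel's formula proves the claim.

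Let $B(s)\ge1$ be the smallest constant with $|f|\le RB(\delta+b)$. Equation (28) gives $RB\le2+C\int_0^sB$, and hence $B\le CR^C$. If $\gamma$ is small, the condition $B\le c_0/\delta$ persists up to $s=S$. Thus

$$|f|,\ |w-1|\le S^C\delta\qquad(-W/2\le t\le0). \tag{29}$$

*Step 2: linearization.* Equation (5) now reads

$$\dot w=-R(w-1)+i\,\mathrm{Im}f+O(S^C\delta^2).$$

Hence $e^{-i\phi}\zeta=1+iv+O(S^C\delta^2+e^{-(t+W/2)})$, where $v$ solves

$$(\partial_t+R)v=\mathrm{Im}f,\qquad v(-W/2)=0.$$

Let $f^\circ,v^\circ$ solve the equations with the errors dropped:

$$e^{i\phi}f^\circ=f(0,\cdot)+ie^{-i\alpha}\int_0^se^{i\phi}v^\circ ds',\qquad(\partial_t+R)v^\circ=\mathrm{Im}f^\circ. \tag{30}$$

In the supremum norm with weight $\delta^2+e^{-(t+W/2)/2}$, the map $f\mapsto v$ has norm at most $C/R$. Gronwall's inequality gives $|f-f^\circ|\le S^C\delta^2$ on $[-1,0]$.

Choose $\gamma$ so that the powers $S^C$ above are at most $h^{1/8}$. Then Eq. (29) proves Eq. (27), and $|f-f^\circ|\le\delta$ on $[-1,0]$.

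*Step 3: modulations have bounded gain.* Extend $f(0,\cdot)$ by zero outside $[-W/2,0]$. Put $A=\mathrm{Re}f^\circ$ and $Y=\partial_tv^\circ$. Take Fourier transforms in $t$, with frequency $\Omega$, and use $\varrho=\ln R$ in place of $s$. Equation (30) becomes

$$\frac{d\hat A}{d\varrho}=-\tan\alpha\;\hat Y,\qquad \frac{d\hat Y}{d\varrho}=\tan\alpha\;\frac{i\Omega}{e^\varrho+i\Omega}\,\hat A.$$

Let $\varrho_0=\max(0,\ln|\Omega|)$. For $\varrho<\varrho_0$, the fraction differs from 1 by at most $e^{\varrho-\varrho_0}$. The system is then a rotation with an integrable perturbation, so its solutions grow by a bounded factor.

For $\varrho>\varrho_0$, the fraction has modulus at most $e^{\varrho_0-\varrho}$, and

$$|\hat A(\varrho)|\le|\hat A(\varrho_0)|+C(\varrho-\varrho_0)\sup_{[\varrho_0,\varrho]}|\hat Y|.$$

Gronwall's inequality therefore bounds $\hat Y$ by a constant times the initial data, uniformly in $\Omega$ and $\varrho$. By Plancherel,

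$$\|\partial_tv^\circ(s,\cdot)\|_{L^2}\le C\|f(0,\cdot)\|_{L^2}\le C\delta\sqrt W. \tag{31}$$

*Step 4: flatness is reproduced.* If the hierarchy extends to $s=S$, the amplitude there is $h'\asymp hS$. Its flatness window has rescaled length at most $CW/S$. On this window, Eqs. (30) and (31), with Cauchy-Schwarz, give

$$|F(S,t)-F(S,0)|\le3\delta+CS\sqrt{W/S}\;\delta\sqrt W\le CW\sqrt S\,\delta.$$

In the original units this is $CW\sqrt S\,h^{3/4}$. For large $h$ it is less than $(h')^{3/4}$, since $S^{1/4}\gg W$. ∎

We can now prove (c). Fix $H$ large. By Eq. (26), the index $n'$ is flat, with amplitude at least $H_0$ and bounded independently of $N$. Apply Lemma 4 repeatedly until the hierarchy ends. The amplitudes grow at least geometrically and never exceed $K$, so the errors sum to $O(K^{7/8})$. Therefore

$$|F_l(t_0)|=(s_l-s_{n'})\cos\alpha+o(K)\qquad(l\ge n').$$

For $l\le n'$ the field is bounded, by Eq. (23) and $|F_{l+1}-F_l|=\varepsilon$. Divide by $K$ and use $n'/N\to x_c$. Since the failure probability in Eq. (26) can be made arbitrarily small, Eq. (3) follows. ∎

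## V. Discussion

In the cases we have solved, the incoherent oscillators at the top of the hierarchy act as an amplifier and a narrow filter. They turn their own fluctuations into a nearly pure tone, and for $\alpha<\pi/2$ the rest of the population locks to it. The logarithm in the threshold is the gain needed to raise a signal from $N^{-1/2}$ to order one.

Three questions remain open.

First, for steep ramps we have located the threshold only up to a constant factor. The condition $q>p_0/3$ ensures that cubic distortion, amplified at the largest rate available, stays below the signal. Without it, nonlinear mixing might seed new frequencies and move the threshold.

Second, for Type 1 we have not determined the order parameter beyond the front. Lemma 4 needs $\cos\alpha>0$, and we do not know whether $r_N/N$ has a positive limit when $\alpha=\pi/2$.

Third, our error distribution is fixed as $N$ grows. Letting it narrow with $N$ would connect these results to the perfectly ordered model of [4]. It would also show how accurately learning must rank the neurons for a bounded coupling to synchronize them.
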